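# A Radial Error Bound Characterizes Exactness of the Absolute Value Penalty Function for All Convex Interval-Valued Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when the LU-optimal solutions of a constrained problem with a convex, possibly nondifferentiable, interval-valued objective coincide with the LU-minimizers of its $l_1$ penalty function for all large penalty parameters. For a consistent system of continuous inequality and equality constraints on an open convex subset of $\mathbb R^n$, we prove that this happens for every convex objective if and only if the system satisfies a *radial error bound*. Neither convexity of the constraints nor boundedness of the feasible set is assumed. The condition is strictly stronger than a global error bound, and Slater's condition does not imply it. For convex inequality and affine equality constraints, and a fixed convex objective whose upper endpoint has compact feasible sublevel sets, we also express the sharp penalty threshold through Lagrange multipliers. These results correct and extend a theorem of Antczak.

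**Keywords** Interval-valued optimization · Exact absolute value penalty function · LU-optimal solution · Error bound · Constraint qualification

**Mathematics Subject Classification** 49M30 · 90C25 · 90C29 · 90C30

## 1 Introduction

When only bounds on the data of an extremum problem are available, it is natural to let its objective take intervals as values. Comparing intervals by both endpoints leads to the LU-optimal solutions of Wu [1]. Such a problem typically has a continuum of solutions with incomparable values, and a reformulation of it should preserve all of them.

Exact penalty functions, which go back to Eremin [2] and Zangwill [3], remove the constraints by adding a multiple of their violation to the objective. For a given problem, exactness has been characterized by calmness; see Burke [4] for scalar objectives and Huang et al. [5] for vector ones. Global criteria for scalar problems were given by Dolgopolik [6] and by Jiao et al. [7]. Ye [8] extended Clarke's exact penalty principle [9] by proving that a global error bound gives exactness for Lipschitz vector objectives.

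For interval-valued objectives, the $l_1$ penalty function was studied by Jayswal and Banerjee [10] in the differentiable case and by Antczak [11] in the nondifferentiable convex case. Khatri and Prasad [12] considered several interval-valued objectives. The main result of [11], Corollary 3.2, asserts that under convexity and a constraint qualification, for instance of Slater's type, the constrained and penalized problems have the same LU-optimal set for all large parameters. As Example 3.1 below shows, this can fail even for a single linear inequality.

In this paper, we determine exactly which constraint systems have the asserted property. Consider a consistent system of continuous constraints on an open convex set $S\subset\mathbb R^n$. Our main result, Theorem 3.3, says that its penalty function is exact for every convex interval-valued objective if and only if a radial error bound holds. This bound requires that each point can be made feasible by moving it toward a fixed compact set, through a fraction of the way that is controlled by the constraint violation. It is therefore the weakest possible constraint qualification for the property.

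We also show that the ordinary local and global error bounds are necessary and sufficient for two smaller classes of convex objectives (Theorem 3.2). These are, respectively, the objectives whose lower endpoint has compact sublevel sets and, when $S=\mathbb R^n$, the Lipschitz objectives. For convex inequality and affine equality constraints, Theorem 3.1 gives the sharp threshold for a fixed convex objective whose upper endpoint has compact feasible sublevel sets.

Moving along a segment toward a fixed point is a classical device. It underlies Robinson's error bound [13] and the radial methods of Renegar [14] and Grimmer [15] for non-Lipschitz convex functions. Our contribution is the precise condition and the proof that it is necessary.

## 2 Preliminaries and the Interval-Valued Problem

Let $I(\mathbb R)$ be the set of compact intervals. We write $[a^L,a^U]\le_{LU}[b^L,b^U]$ if $a^L\le b^L$ and $a^U\le b^U$, and we write $<_{LU}$ if, in addition, the intervals differ. A function $f=[f^L,f^U]$ with values in $I(\mathbb R)$ is *convex* if $f^L$ and $f^U$ are convex. Note that $f^L\le f^U$ always holds. For $\lambda\in[0,1]$, put $f_\lambda=(1-\lambda)f^L+\lambda f^U$.

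**Definition 2.1** A point $\bar x\in X$ is an *LU-minimizer* of $f$ on $X$ if no $x\in X$ satisfies $f(x)<_{LU}f(\bar x)$.

A real function is *level-compact* on $X$ if all its sublevel sets in $X$ are compact. We use three standard facts.

- **(F1)** A finite convex function on an open convex set is locally Lipschitz and has an affine minorant [16].
- **(F2)** If $X$ and $f$ are convex, every LU-minimizer of $f$ on $X$ minimizes $f_\lambda$ on $X$ for some $\lambda\in[0,1]$ [17].
- **(F3)** If $f$ is continuous, $z\in X$, and $\{x\in X:f(x)\le_{LU}f(z)\}$ is compact, then this set contains an LU-minimizer of $f$ on $X$. Any minimizer of $f^L+f^U$ on the set is one.

Throughout, $S\subset\mathbb R^n$ is open and convex, $f:S\to I(\mathbb R)$ is convex, and $g_i,h_j:S\to\mathbb R$ are continuous, with $i\in I$ and $j\in J$ ranging over finite sets. We consider the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad x\in D=\{x\in S: g_i(x)\le0,\ i\in I,\ \ h_j(x)=0,\ j\in J\},$$

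and assume that $D\ne\emptyset$. The set of LU-optimal solutions of $(P)$, that is, of LU-minimizers of $f$ on $D$, is denoted by $E$. With $a^+=\max\{a,0\}$, put

$$p(x)=\sum_{i\in I}g_i^+(x)+\sum_{j\in J}|h_j(x)|,\qquad \theta(x)=\|x\|+\frac1{\operatorname{dist}(x,\mathbb R^n\setminus S)}.$$

The norm is Euclidean, and the last term is $0$ if $S=\mathbb R^n$. The distance to the complement is positive and concave on $S$, so $\theta$ is convex. The sets $B_r=\{x\in S:\theta(x)\le r\}$ are compact and convex, and each compact subset of $S$ lies in one of them.

**Definition 2.2** The constraints satisfy

(i) the *local error bound* if each point of $D$ has a neighborhood on which $\operatorname{dist}(x,D)\le\kappa p(x)$ for some $\kappa>0$;

(ii) the *global error bound* if this inequality holds on $S$ for some $\kappa>0$;

(iii) the *radial error bound* if there are a nonempty compact set $B\subset S$ and $\kappa>0$ such that, for every $x\in S$, there exist $w\in B$ and $t\in[0,1]$ with

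$$(1-t)x+tw\in D,\qquad t(1+\|x\|)\le\kappa p(x).\tag{1}$$

The point $w$ need not be feasible. Since $B$ is bounded, (iii) implies (ii), and (ii) clearly implies (i).

The following hypothesis is used only where it is stated:

**(C)** the functions $g_i$ are convex on $S$ and the functions $h_j$ are affine.

Assume (C), let $\varphi:S\to\mathbb R$ be convex, and let $\bar x\in D$. Define $M(\varphi,\bar x)$ as the infimum of $\|(\mu,\vartheta)\|_\infty$ over all multipliers satisfying the Karush–Kuhn–Tucker conditions

$$0\in\partial\varphi(\bar x)+\sum_i\mu_i\partial g_i(\bar x)+\sum_j\vartheta_j\nabla h_j,\qquad \mu_i\ge0,\quad \mu_ig_i(\bar x)=0.$$

If there are no such multipliers, $M(\varphi,\bar x)=+\infty$. The next lemma is classical.

**Lemma 2.1** *Under (C), for $0\le c<\infty$, we have $M(\varphi,\bar x)\le c$ if and only if $\bar x$ minimizes $\varphi+cp$ on $S$.*

*Proof* The sum and maximum rules give

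$$\partial p(\bar x)=\sum_{i:\,g_i(\bar x)=0}[0,1]\,\partial g_i(\bar x)+\sum_j[-1,1]\,\nabla h_j .$$

Hence $\bar x$ minimizes $\varphi+cp$ exactly when multipliers of norm at most $c$ exist. The set of $c$ for which $\bar x$ is a minimizer is closed, so the infimum is attained whenever it is finite. ∎

## 3 The Exact $l_1$ Penalty Function Method for Convex Interval-Valued Objectives

For $c>0$, the $l_1$ penalty function of $(P)$ is

$$P_1(x,c)=[f^L(x)+cp(x),\ f^U(x)+cp(x)],\qquad x\in S.$$

Let $E_c$ be the set of its LU-minimizers on $S$. We call $P_1$ *exact* if $E_c=E$ for all sufficiently large $c$. With the convention $\sup\emptyset=0$, define

$$\delta(z)=\inf_{y\in D}\max\{f^L(y)-f^L(z),\ f^U(y)-f^U(z)\},\qquad c^*=\sup_{z\in S\setminus D}\frac{\delta(z)^+}{p(z)}.$$

Our basic tool is an interval version of the scalar criterion in [6] and [7, Theorem 3.1].

**Proposition 3.1**

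(i) *If $c>c^*$, then $E_c=E$.*

(ii) *If $f^U$ is level-compact on $S$ and $c<c^*$, then $E_c\not\subset D$.*

*Proof* (i) For each $z\in S\setminus D$ we have $\delta(z)<cp(z)$. So there is $y\in D$ such that both endpoints of $f(y)=P_1(y,c)$ are strictly smaller than those of $P_1(z,c)$. Thus $E_c\subset D$, and hence $E_c\subset E$. Conversely, let $\bar x\in E$ and suppose that $P_1(z,c)<_{LU}f(\bar x)$. Then $z\notin D$, and the corresponding $y$ satisfies $f(y)<_{LU}f(\bar x)$, a contradiction.

(ii) Choose $z\notin D$ with $\delta(z)>cp(z)$. By (F3), there is $x\in E_c$ with $P_1(x,c)\le_{LU}P_1(z,c)$. If $x$ were feasible, we would have $\delta(z)\le cp(z)$. ∎

We first treat a fixed problem satisfying (C). Put

$$c_E=\sup_{\bar x\in E}\ \inf_{\lambda\in[0,1]}M(f_\lambda,\bar x),\qquad c_L=\sup_{\bar x\in\arg\min_Df^L}M(f^L,\bar x),\qquad c_U=\sup_{\bar x\in\arg\min_Df^U}M(f^U,\bar x).$$

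By Lemma 2.1, the terms in the last two suprema do not depend on the minimizer $\bar x$.

**Theorem 3.1** *Assume (C).*

(i) *We have $E\subset E_c$ for $c>c_E$, and $E\not\subset E_c$ for $c<c_E$.*

(ii) *If $f^U$ is level-compact on $D$, then*

$$c^*=\max\{c_E,c_L,c_U\}.\tag{2}$$

*In this case, $E_c=E$ for $c>c^*$, and $E_c\ne E$ for $c<c^*$.*

*Proof* (i) Let $c>c_E$ and $\bar x\in E$. By Lemma 2.1, $\bar x$ minimizes $f_\lambda+c'p$ on $S$ for some $\lambda$ and some $c'<c$. If $P_1(z,c)<_{LU}f(\bar x)$, then

$$f_\lambda(z)+cp(z)\le f_\lambda(\bar x)\le f_\lambda(z)+c'p(z).$$

So $z\in D$, which contradicts $\bar x\in E$. Conversely, if $E\subset E_c$, then (F2), applied to $P_1(\cdot,c)$ on $S$, and Lemma 2.1 give $c_E\le c$.

(ii) Denote the right-hand side of (2) by $\bar c$. If $\bar x$ minimizes $f_\lambda$ on $D$, then

$$f_\lambda(\bar x)-f_\lambda(z)\le\delta(z)\le c^*p(z)\qquad\text{for all } z\in S\setminus D.$$

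Hence $M(f_\lambda,\bar x)\le c^*$. Together with (F2), this gives $\bar c\le c^*$.

Now let $c>\bar c$ and $z\in S\setminus D$. By level-compactness, the infimum defining $\delta(z)$ is attained at some $y\in D$. By (F3), we may take $y\in E$. There are two possibilities.

- Both terms of the maximum equal $\delta(z)$. Choose $\lambda$ with $M(f_\lambda,y)\le c$. Then $\delta(z)=f_\lambda(y)-f_\lambda(z)\le cp(z)$.
- Only one term equals $\delta(z)$, say the first. Then $y$ is a local, hence global, minimizer of $f^L$ on $D$, and $\delta(z)=f^L(y)-f^L(z)\le c_Lp(z)\le cp(z)$. The other term is handled in the same way with $c_U$.

Thus $c^*\le\bar c$, and (2) is proved. Proposition 3.1 gives $E_c=E$ for $c>c^*$.

It remains to show that $E_c=E$ implies $c\ge\bar c$. By (i), $c\ge c_E$. Suppose that $c<c_L$. Then $f^L$ has a minimizer $\bar x$ on $D$, and by (F3) we may take $\bar x\in E=E_c$. By Lemma 2.1, some $z\in S$ satisfies $f^L(z)+cp(z)<f^L(\bar x)$. By convexity, the same inequality holds at $z_t=\bar x+t(z-\bar x)$ for $0<t\le1$.

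Consider the convex function

$$q(x)=\max\{f^L(x)-f^L(\bar x),\ f^U(x)-f^U(\bar x)\}+cp(x).$$

Since $\bar x\in E_c$, the inequality $q(x)\le0$ forces $P_1(x,c)=f(\bar x)$, and therefore $x\in E_c\subset D$. So $\{q\le0\}$ is compact. Choose a compact set $N\subset S$ containing $\{q\le0\}$ in its interior, and choose $0<\varepsilon<\min_{\operatorname{bd}N}q$. The convex set $\{q\le\varepsilon\}$ contains $\bar x$ and misses $\operatorname{bd}N$. It therefore lies in $N$ and is compact.

For small $t>0$ we have $q(z_t)\le\varepsilon$, so (F3) provides $x\in E_c$ with $P_1(x,c)\le_{LU}P_1(z_t,c)$. Then $f^L(x)<f^L(\bar x)=\min_Df^L$, so $x\notin D$. This contradicts $E_c=E$. Exchanging the roles of the endpoints excludes $c<c_U$. ∎

We now drop (C) and ask when $P_1$ is exact for a whole class of objectives. The next lemma produces one convex objective with uniformly sharp LU-minima at infinitely many points of a given sequence. The idea of placing the kinks of a convex function along a difference-of-convex curve comes from Zajíček's description of singular sets [18].

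**Lemma 3.1** *Let $(z_k)\subset\mathbb R^n$. Suppose that either $z_k\to\bar z$ with $z_k\ne\bar z$ for all $k$, or $\|z_k\|\to\infty$. Then there are a subsequence and Lipschitz convex functions $\phi^L\le\phi^U$ on $\mathbb R^n$, with $\phi^U$ level-compact, such that along this subsequence*

$$\max\{\phi^L(x)-\phi^L(z_k),\ \phi^U(x)-\phi^U(z_k)\}\ge\tfrac12\|x-z_k\|\qquad\text{for all }x\in\mathbb R^n.\tag{3}$$

*Proof* In the first case, translate so that $\bar z=0$. After passing to a subsequence and making an orthogonal change of coordinates, we have $z_k/\|z_k\|\to(1,0,\dots,0)$. Write $x=(s,x')\in\mathbb R\times\mathbb R^{n-1}$ and $z_k=(s_k,z_k')$. Passing to a further subsequence, indexed by $k\ge1$, we may assume that

$$s_k>0,\qquad \|z_k'\|\le 2^{-k}s_k/12,$$

and that either $s_{k+1}\le s_k/2$ for all $k$, or $s_{k+1}\ge2s_k$ for all $k$. Then $s_k+s_{k+1}\le3|s_{k+1}-s_k|$. So the vectors $v_k=(z'_{k+1}-z'_k)/(s_{k+1}-s_k)$ satisfy $\|v_k\|\le2^{-k}/4$.

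Let $\pi_k(s)$ be the projection of $s$ onto the interval with endpoints $s_k$ and $s_{k+1}$. Define

$$\gamma(s)=z_1'+\sum_k v_k\big(\pi_k(s)-s_k\big),\qquad \omega(s)=\frac12\sum_k\|v_k\|\big(|s-s_k|+|s-s_{k+1}|-s_k-s_{k+1}\big).$$

The terms of the first series vanish at $s_1$, and those of the second vanish at $0$. In both series the $k$th term is $\|v_k\|$-Lipschitz. Hence both converge, and $\gamma$ and $\omega$ are $\frac14$-Lipschitz. Monotonicity of $(s_k)$ gives $\gamma(s_k)=z_k'$.

Up to an additive constant, $\pi_k(s)=\pm\frac12(|s-s_k|-|s-s_{k+1}|)$. So, for $\|\xi\|\le1$, the $k$th term of $\omega-\langle\xi,\gamma\rangle$ is a constant plus a nonnegative combination of $|s-s_k|$ and $|s-s_{k+1}|$. It follows that the Lipschitz function

$$\psi(x)=\|x'-\gamma(s)\|+\omega(s)=\max_{\|\xi\|\le1}\{\langle\xi,x'\rangle+\omega(s)-\langle\xi,\gamma(s)\rangle\}$$

is convex. The Lipschitz estimates for $\gamma$ and $\omega$ give

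$$\psi(x)-\psi(z_k)\ge\|x'-z_k'\|-\tfrac12|s-s_k|.\tag{4}$$

Put $\phi^L(x)=\psi(x)-s$ and $\phi^U(x)=\psi(x)+|s|$. Since $s_k>0$, the left-hand side of (3) is at least $\psi(x)-\psi(z_k)+|s-s_k|$. Thus (4) implies (3). With $k=1$, (4) also shows that $\phi^U(x)\to\infty$ as $\|x\|\to\infty$. ∎

In the following theorem, sufficiency is the known exact penalty principle [6, 8, 9]. The new part is that convex interval-valued objectives already force the error bounds.

**Theorem 3.2**

(i) *The local error bound holds if and only if $P_1$ is exact for every convex $f$ with $f^L$ level-compact on $S$.*

(ii) *For $S=\mathbb R^n$, the global error bound holds if and only if $P_1$ is exact for every convex $f$ with $f^L$ and $f^U$ Lipschitz.*

*If either bound fails, the corresponding class contains an objective with $f^U$ level-compact on $S$ and $c^*=\infty$.*

*Proof* (i) Assume the local error bound, and let $f^L$ be level-compact. Fix $x_0\in D$. Then $\delta$ is negative outside the compact set $K=\{f^L\le f^U(x_0)\}$ and bounded above on $K$.

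Suppose that $c^*=\infty$. Then there are $z_k\in K\setminus D$ with $\delta(z_k)/p(z_k)\to\infty$. Hence $p(z_k)\to0$, and we may assume that $z_k\to\bar z\in D$. For large $k$, there is $y_k\in D$ with $\|y_k-z_k\|\le2\kappa p(z_k)$. If $L$ is a Lipschitz constant of $f^L$ and $f^U$ near $\bar z$, then $\delta(z_k)\le2L\kappa p(z_k)$ for large $k$, a contradiction. So $c^*<\infty$, and Proposition 3.1(i) applies.

Conversely, suppose that the bound fails at $\bar z\in D$. Then there are $z_k\in S\setminus D$ with $z_k\to\bar z$ and $\operatorname{dist}(z_k,D)/p(z_k)\to\infty$. Take $\phi^L,\phi^U$ from Lemma 3.1. Choose $a$ larger than a Lipschitz constant of $\phi^L$, choose $r>\theta(\bar z)$, and put

$$f^L=\phi^L+a(\theta-r)^+,\qquad f^U=\phi^U+a(\theta-r)^+.$$

Both functions are convex and level-compact on $S$. The added term is nonnegative and vanishes near $\bar z$. So (3) gives $\delta(z_k)\ge\frac12\operatorname{dist}(z_k,D)$ for large $k$ in the subsequence. Thus $c^*=\infty$, and $P_1$ is not exact by Proposition 3.1(ii).

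(ii) If $f^L,f^U$ are $L$-Lipschitz and the global error bound holds, then $\delta\le L\operatorname{dist}(\cdot,D)\le L\kappa p$, so $c^*<\infty$.

If the bound fails, choose $z_k\notin D$ with $\operatorname{dist}(z_k,D)/p(z_k)\to\infty$. A subsequence either tends to infinity in norm or converges. In the latter case $p(z_k)\to0$, so its limit lies in $D$ and differs from every $z_k$. In both cases Lemma 3.1 applies, and $f=[\phi^L,\phi^U]$ has $c^*=\infty$. Proposition 3.1(ii) completes the proof. ∎

We can now prove the main result.

**Theorem 3.3** *Let $S\subset\mathbb R^n$ be open and convex, let the constraint functions be continuous, and let $D\ne\emptyset$. The following statements are equivalent.*

(a) *The radial error bound holds.*

(b) *$P_1$ is exact for every convex $f:S\to I(\mathbb R)$.*

(c) *For every convex $f:S\to I(\mathbb R)$ with $f^U$ level-compact on $S$, there is $c>0$ such that $E_c\subset D$.*

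*Under (C), they are also equivalent to the following statement.*

(d) *For every convex $f:S\to I(\mathbb R)$, there is $c>0$ such that $E\subset E_c$.*

*If (a) holds with $B$ and $\kappa$, then $E_c=E$ for all $c>\kappa\Gamma$, where*

$$\Gamma=\sup_{x\in S}\frac{\max_Bf^U-f^L(x)}{1+\|x\|}\in[0,\infty).$$

*Proof* **(a) ⇒ (b).** The number $\Gamma$ is finite because $f^L$ has an affine minorant. It is nonnegative, as one sees by taking $x\in B$. Given $x\in S$, take $w$ and $t$ as in (1), and put $y=(1-t)x+tw\in D$. For $\varphi\in\{f^L,f^U\}$, convexity gives

$$\varphi(y)-\varphi(x)\le t\big(\varphi(w)-\varphi(x)\big)\le t\,\Gamma(1+\|x\|)\le\kappa\Gamma p(x).$$

Hence $c^*\le\kappa\Gamma$, and Proposition 3.1(i) applies.

The implications **(b) ⇒ (c)** and **(b) ⇒ (d)** are immediate.

**(d) ⇒ (c) under (C).** Let $f^U$ be level-compact on $S$, and hence on $D$. Apply (d) and Theorem 3.1(i) to the three objectives $f$, $[f^L,f^L]$ and $[f^U,f^U]$. This shows that $c_E$, $c_L$ and $c_U$ are finite. Theorem 3.1(ii) then gives (c).

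**(c) ⇒ (a).** Suppose that (a) fails. By Proposition 3.1(ii), it suffices to construct a convex objective with $f^U$ level-compact on $S$ and $c^*=\infty$.

Fix an integer $k_0\ge1$ with $B_{k_0}\cap D\ne\emptyset$. For each integer $k\ge k_0$, the pair $B=B_k$, $\kappa=k$ does not satisfy Definition 2.2(iii). So there is $z_k\in S$ such that

$$w\in B_k,\quad t\in[0,1],\quad (1-t)z_k+tw\in D\quad\Longrightarrow\quad t(1+\|z_k\|)>kp(z_k).\tag{5}$$

Taking $t=0$ shows that $z_k\notin D$. Taking $t=1$ and $w\in B_k\cap D$ shows that $kp(z_k)<1+\|z_k\|$. Along a subsequence, whose original indices we keep, one of the following two cases occurs.

*Case 1: $z_k\to\bar z\in S$.* Then $p(z_k)\to0$, so $\bar z\in D$. Choose $\rho>0$ such that the closed ball of radius $2\rho$ about $\bar z$ lies in $S$. For large $k$, this ball lies in $B_k$ and $\|z_k-\bar z\|\le\rho$. Then $z_k$ has a nearest point $y_k\in D$, at a distance $d_k\in(0,\rho]$.

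Apply (5) with $t=d_k/\rho$ and $w=z_k+(y_k-z_k)/t\in B_k$. We obtain

$$d_k(1+\|z_k\|)>\rho\,k\,p(z_k).$$

So the local error bound fails at $\bar z$, and Theorem 3.2 supplies the required objective.

*Case 2: $\|z_k\|\to\infty$, or $z_k\to\bar z\in\operatorname{bd}S$.* In the first situation, we may assume that $z_k/\|z_k\|$ converges to a unit vector $b$. In the second, choose a unit vector $b$ with $\langle b,w\rangle<\langle b,\bar z\rangle$ for all $w\in S$. In either situation, for every nonempty compact $C\subset S$ there is $\varepsilon(C)>0$ such that

$$\langle b,z_k-w\rangle\ge\varepsilon(C)(1+\|z_k\|)\qquad\text{for all }w\in C\text{ and all large }k.\tag{6}$$

Indeed, the quotient $\langle b,z_k-w\rangle/(1+\|z_k\|)$ converges uniformly on $C$, either to $1$ or to $\langle b,\bar z-w\rangle/(1+\|\bar z\|)$. Put $f^L(x)=-\langle b,x\rangle$.

We construct points $x_j$ and compact convex sets $C_1\subset K_1\subset C_2\subset K_2\subset\dots\subset S$, starting with $C_1=B_{k_0}$. Given $C_j$, choose an index $k_j$ of the subsequence so large that

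- $C_j\subset B_{k_j}$,
- (6) holds for $C=C_j$ and $k=k_j$,
- $k_j\,\varepsilon(C_j)\ge j$.

Put $x_j=z_{k_j}$ and $K_j=\operatorname{conv}(C_j\cup\{x_j\})$. Let $C_{j+1}=B_r$, where $r\ge j$ is so large that $K_j\subset B_r$.

Every $y\in K_j$ has the form $(1-t)x_j+tw$ with $w\in C_j$ and $t\in[0,1]$. If also $y\in D$, then (6) and (5) give

$$f^L(y)-f^L(x_j)=t\langle b,x_j-w\rangle\ge\varepsilon(C_j)\,t(1+\|x_j\|)>j\,p(x_j).$$

Consequently, the set

$$A_j=\{y\in D:\ f^L(y)\le f^L(x_j)+j\,p(x_j)\}$$

misses $K_j$. Since $A_j$ is closed in the open set $S$ and $K_j\subset S$ is compact, there is $\eta_j>0$ with $\operatorname{dist}(y,K_j)\ge\eta_j$ for all $y\in A_j$.

Define positive numbers $a_j$ recursively by

$$a_j\eta_j=\theta(x_j)+\sum_{i<j}a_i\operatorname{dist}(x_j,K_i)+j\,p(x_j),$$

and put

$$f^U(x)=\theta(x)+\sum_{j\ge1}a_j\operatorname{dist}(x,K_j),\qquad x\in S.$$

Each compact subset of $S$ lies in all but finitely many $K_j$, so the sum is locally finite. Thus $f^U$ is finite and convex. Since $f^U\ge\theta\ge\|\cdot\|\ge f^L$, the function $f=[f^L,f^U]$ is interval-valued and $f^U$ is level-compact on $S$.

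Because $x_j\in K_i$ for $i\ge j$, every $y\in A_j$ satisfies

$$f^U(y)\ge a_j\eta_j=f^U(x_j)+j\,p(x_j).$$

Every $y\in D\setminus A_j$ satisfies $f^L(y)>f^L(x_j)+j\,p(x_j)$. Therefore $\delta(x_j)\ge j\,p(x_j)$ for all $j$, and $c^*=\infty$. ∎

For convex constraints on $\mathbb R^n$, the radial error bound can be tested at feasible points alone. For $x\in D$ and $u$ in the normal cone $N_D(x)$, let $m(x,u)=M(-\langle u,\cdot\rangle,x)$. This is the least norm of multipliers that represent $u$ by subgradients of the constraints at $x$. By Lemma 2.1,

$$m(x,u)\le c\iff\langle u,z-x\rangle\le cp(z)\ \text{ for all }z.\tag{7}$$

By convexity, it suffices to check the right-hand side for $z$ near $x$. The next result is modeled on the normal cone criteria for global error bounds of Lewis and Pang [19].

**Proposition 3.2** *Let $S=\mathbb R^n$ and assume (C). The radial error bound holds if and only if there is $\kappa'>0$ such that*

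$$(1+\|x\|)\,m(x,u)\le\kappa'\big(\|u\|+|\langle u,x\rangle|\big)\qquad\text{for all }x\in D,\ u\in N_D(x).\tag{8}$$

*Proof* Assume the radial error bound, with $B$ contained in the ball of radius $R\ge1$ about $0$. Let $u\in N_D(x)$. For $z\in\mathbb R^n$, take $w$ and $t$ as in (1). From $\langle u,(1-t)z+tw-x\rangle\le0$ we obtain

$$\langle u,z-x\rangle\le t\langle u,z-w\rangle\le\kappa\,\frac{|\langle u,z\rangle|+R\|u\|}{1+\|z\|}\,p(z).$$

The coefficient of $p(z)$ is continuous at $z=x$. So the local form of (7) gives (8) with $\kappa'=\kappa R$.

Conversely, assume (8). Fix $x_0\in D$, put $R=2\|x_0\|+1$, and let $B$ be the closed ball of radius $R$ about $0$. For feasible points, (1) holds with $t=0$. Given $z\notin D$, let $t$ be the least number in $[0,1]$ for which the ball $Q=(1-t)z+tB$ meets $D$. Then $0<t<1$, because $D$ is closed and $x_0\in\operatorname{int}B$. By minimality of $t$, the interior of $Q$ misses $D$.

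Take $x\in Q\cap D$. Separating $D$ from $Q$ gives a nonzero $u\in N_D(x)$ with

$$\langle u,x\rangle=\min_{y\in Q}\langle u,y\rangle=(1-t)\langle u,z\rangle-tR\|u\|.$$

Since $\langle u,x\rangle\ge\langle u,x_0\rangle\ge-\|u\|\|x_0\|$, it follows that

$$(1-t)\langle u,z-x\rangle=t\big(\langle u,x\rangle+R\|u\|\big)\ge t\big(|\langle u,x\rangle|+\|u\|\big).$$

Together with (7) and (8), this yields $t(1+\|x\|)\le\kappa'(1-t)p(z)$. Moreover, $x\in Q$ implies $(1-t)(1+\|z\|)\le(1+R)(1+\|x\|)$. Hence $t(1+\|z\|)\le(1+R)\kappa'p(z)$, as required. ∎

**Corollary 3.1** *Let $S=\mathbb R^n$ and assume (C).*

(i) *If $D$ is bounded, $P_1$ is exact for every convex objective if and only if the local error bound holds.*

(ii) *If the boundary of $D$ contains a half-line, $P_1$ is not exact for some convex objective.*

(iii) *If all constraints are affine, $n\ge2$ and $D\ne\mathbb R^n$, then $P_1$ is exact for every convex objective if and only if $D$ is bounded.*

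*Proof* (i) Necessity follows from Theorem 3.2(i). Conversely, by compactness of $D$, the local error bound holds with a single $\kappa$ on a neighborhood of $D$. For $u\in N_D(x)$ and $z$ near $x$,

$$\langle u,z-x\rangle\le\|u\|\operatorname{dist}(z,D)\le\kappa\|u\|p(z).$$

Thus $m(x,u)\le\kappa\|u\|$. Since $D$ is bounded, (8) follows, and Theorem 3.3 applies.

(ii) Let $x_s=x_0+sb\in\operatorname{bd}D$ for $s\ge0$, where $b\ne0$. Take a nonzero $u\in N_D(x_1)$. Then $\langle u,b\rangle=0$, so $u\in N_D(x_s)$ and $\langle u,x_s\rangle$ is constant. By (7), $m(x_s,u)\in(0,\infty]$ is also constant. Hence (8) fails as $s\to\infty$.

(iii) Affine systems satisfy the global error bound [20], so (i) covers bounded $D$. Suppose that $D$ is unbounded. The exterior of any ball is connected and meets both $D$ and its complement, so $\operatorname{bd}D$ is unbounded. Being a finite union of polyhedra, it contains a half-line, and (ii) applies. ∎

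**Remark 3.1** The proof of Theorem 3.2 in [11] assumes that an LU-minimizer of $P_1(\cdot,c_0)$ remains one for all $c\ge c_0$. This can fail at infeasible points. Also, the threshold in Theorem 3.1 of [11] depends on the solution considered, and it need not be bounded over $E$. For problems satisfying (C) with $f^U$ level-compact on $D$, formula (2) identifies what must be added: a uniform bound on the multipliers over $E$, and multipliers for the two endpoint problems. Unlike the pointwise statements of [11], our results assume that $f$ is convex on all of $S$.

**Remark 3.2** Apart from the statements involving (C), the proofs use only that $p$ is continuous and nonnegative, with zero set $D$. Hence Theorem 3.2 and the equivalence of (a), (b) and (c) in Theorem 3.3 hold for every such penalty term.

We finish with four examples. The first shows that convexity, Slater's condition and the Karush–Kuhn–Tucker conditions with positive weights at every solution do not guarantee a threshold, contrary to [11, Corollary 3.2].

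**Example 3.1** Let $S=\mathbb R^2$, $g(x)=x_2$, and

$$f(x)=[-x_1,\ |x_1|+\varphi(x)],\qquad\varphi(x)=\max_{\tau\ge0}(\tau x_1-\tau^2x_2-\tau^3).$$

The function $\varphi$ is finite, convex and nonnegative. At $y_t=(3t^2,0)$, $t\ge0$, the unique maximizer is $\tau=t$. Hence $\varphi(y_t)=2t^3$ and $\nabla\varphi(y_t)=(t,-t^2)$.

A feasible point with $x_1<0$ is dominated by $y_0$. A point $(3t^2,x_2)$ with $x_2<0$ is dominated by $y_t$. The values $f(y_t)=[-3t^2,\,3t^2+2t^3]$ are pairwise incomparable. Thus $E=\{y_t:t\ge0\}$.

The Karush–Kuhn–Tucker conditions for $f_\lambda$ hold at $y_t$ with

$$\lambda=\frac1{2+t}\in(0,1),\qquad\mu=\frac{t^2}{2+t},$$

and these values are unique for $t>0$. So $c_E=\infty$. By Theorem 3.1(i), $E\not\subset E_c$ for every $c>0$.

The next example shows that $c_E$ alone does not determine the threshold.

**Example 3.2** Let $S=\mathbb R$, $g(x)=x^2$ and $f(x)=[-x,|x|]$. Then $E=\{0\}$ and $c_E=c_U=0$, while $c_L=\infty$. Directly, $E_c=[0,1/(2c)]$ for every $c>0$.

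The radial error bound requires neither a bounded nor a convex feasible set.

**Example 3.3** Let $S=\mathbb R^2$.

(i) Take $g(x)=x_1^2-x_2$. At $x=(s,s^2)$, the normals are $u=\mu(2s,-1)$ with $\mu\ge0$, and $m(x,u)=\mu$. We have $\|u\|+|\langle u,x\rangle|\ge\mu(1+s^2)$ and $1+\|x\|\le2(1+s^2)$. So (8) holds, and $P_1$ is exact for every convex objective, however fast it grows.

(ii) Take $g(x)=\sqrt{1+x_1^2}-x_2$. Slater's condition holds, and so does the global error bound, since $\operatorname{dist}(x,D)\le g^+(x)$. At a boundary point, $u=\nabla g(x)$ satisfies $m(x,u)=1$, $\|u\|\le\sqrt2$ and $|\langle u,x\rangle|\le1$. So (8) fails. Thus $P_1$ is exact for all Lipschitz convex objectives, but not for all convex ones.

(iii) Take the nonconvex constraint $g(x)=1-\|x\|^2$, and let $B$ be the circle of radius $2$ about $0$. For $\|x\|<1$, choose $w\in B$ on a ray from $0$ through $x$, and put $t=(1-\|x\|)/(2-\|x\|)$. Then (1) holds with $\kappa=1$. So $P_1$ is exact for every convex objective.

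The last example shows that Theorem 3.2(i) has no counterpart for real-valued objectives. It rests on a gap between pointwise qualifications and error bounds of the kind studied in [19, 21].

**Example 3.4** Let $S=\mathbb R^2$,

$$g_1(x)=-x_2,\qquad g_2(x)=\max_{0\le\tau\le1}\tau(2\tau x_1-\tau^2-x_2).$$

Then $D$ is the epigraph of the differentiable function $s\mapsto\max_{0\le\tau\le1}(2\tau s-\tau^2)$. At the boundary point with $x_1=s$, the normal cone is generated by $(2\tau,-1)$, where $\tau$ is the projection of $s$ onto $[0,1]$. If $\tau=0$, this vector is the gradient of the active constraint $g_1$. If $\tau>0$, then $\tau(2\tau,-1)$ is a subgradient of the active constraint $g_2$. Hence $m(x,u)$ is always finite.

If a convex real function $\varphi$ attains its minimum on $D$ at $\bar x$, then $-\xi\in N_D(\bar x)$ for some $\xi\in\partial\varphi(\bar x)$. So $M(\varphi,\bar x)<\infty$, and $P_1$ is exact for $[\varphi,\varphi]$ by Lemma 2.1 and Proposition 3.1(i).

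On the other hand, for $z=(s,s^2-s^4)$ with $0<s<1$,

$$p(z)=\max_{0\le\tau\le1}\tau\big(s^4-(\tau-s)^2\big)\le2s^5,\qquad\operatorname{dist}(z,D)\ge\frac{s^4}{\sqrt{1+4s^2}}.$$

The second estimate uses the supporting line of $D$ at $(s,s^2)$. So the local error bound fails at $0$. By Theorem 3.2(i), $P_1$ is not exact for some convex interval-valued objective with level-compact endpoints.

## 4 Conclusions

For consistent continuous constraints on an open convex subset of $\mathbb R^n$, the radial error bound is necessary and sufficient for the $l_1$ penalty function to be exact for all convex interval-valued objectives. The local error bound plays the same role for convex objectives with level-compact lower endpoint. On $\mathbb R^n$, the global error bound does so for Lipschitz convex objectives. For a fixed problem satisfying (C), with upper endpoint level-compact on the feasible set, the sharp threshold is given by (2).

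The objectives constructed in the necessity proofs are nondifferentiable, and the constructions use finite dimension. We leave open the weakest constraint qualification for twice differentiable convex objectives, as well as the corresponding questions in infinite-dimensional spaces.
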